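\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pac}{\mathcal{P}_{\mathrm{ac}}}
\newcommand{\Prho}{\mathcal{P}_{\rho}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Minimaxity of the Half-Order Turing--Good Identity\\ among All Unbiased Checks of a Bayes Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Turing--Good identities allow a Bayes factor computation to be checked by simulation. Okada (2026) showed that, among powers of the Bayes factor, the square root uniquely minimizes the larger of the two Monte Carlo variances. We remove the restriction to powers. A check may be any function of the simulated Bayes factors that has mean zero when the computation is correct, and its variance is measured relative to its sensitivity. At every sample size and Hellinger affinity $\rho$, the minimax worst-side risk is exactly $\rho^{-2}-1$, and the half-order check attains it. We determine all minimax bridge functions for each $\rho$. Only the square root is minimax for every $\rho$. Among continuous nonlinear checks, uniqueness holds with two draws, whereas with three or more the half-order check is inadmissible. We also sharpen Okada's pairwise inequality and extend it to an infinite-dimensional class of bridges and to every moment order $\alpha\ge2$, where a Stolarsky mean replaces the square root. Finally, the geometric bridge is the unique minimax fixed bridge for an unknown ratio of normalizing constants, and the smallest factor by which one bridge can match the best bridge for every model pair is $(3+2\sqrt2)/4$.
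\end{abstract}

\section{Introduction}

Let $\mathcal H_1$ and $\mathcal H_2$ be models with mutually absolutely continuous marginal likelihoods $p_1$ and $p_2$. The evidence for one against the other is the Bayes factor
\[
B(x):=p_1(x)/p_2(x).
\]
It is usually computed numerically, so the implementation needs to be tested. The \emph{Good checks} of \citet{Sek} do this by simulating data and comparing the two sides of the Turing--Good identity \citep{Good}
\[
\E_{\mathcal H_2}[B^t]=\E_{\mathcal H_1}[B^{t-1}].
\]

\citet[Theorem 2.7]{Okada} determined the best exponent. Write $\rho=\int\sqrt{p_1p_2}$ and suppose $p_1\ne p_2$. His theorem states that
\begin{equation}\label{eq:okada}
\max\{\Var_{\mathcal H_1}(B^{t-1}),\Var_{\mathcal H_2}(B^t)\}\ge1-\rho^2,
\end{equation}
with equality only at $t=\frac12$, and that for each $t\neq\frac12$ the left side is infinite for some model pair.

Powers form only a one-parameter family of checks. Every function $f$ gives a bridge identity $\E_{\mathcal H_2}[f(B)]=\E_{\mathcal H_1}[f(B)/B]$, and a check need not be a difference of sample means at all. Much is known about the related estimation problem. For a fixed pair and a fixed allocation of draws, a weighted harmonic bridge has the smallest asymptotic variance \citep{Bennett,MW}. It is efficient when the base measure is treated as unknown \citep{GVW,Kong}. \citet{Mic} gives finite-sample error bounds for it, with a local minimax lower bound that matches up to constants. These results favor the harmonic bridge, so the optimality in \eqref{eq:okada} might be an artifact of the power family. This leads to our question: \emph{what remains of half-order optimality when every unbiased check is allowed to compete?}

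Our answer has three parts.
\begin{enumerate}
\item \textbf{Exact minimaxity and uniqueness (Section 2).}
Over pairs with overlap $\rho$, the half-order check is exactly minimax among all checks, at every sample size. We find all minimax bridges, and show that only multiples of $\sqrt b$ are minimax for every $\rho$. Among continuous nonlinear checks, the half-order check can be dominated precisely when there are at least three draws.

\item \textbf{Pairwise optimality at every moment order (Section 3).}
For each $\alpha\ge2$ an explicit bridge $s_\alpha$, with $s_2(b)=\sqrt b$, has worst-side relative $\alpha$th moment no larger than that of any power or positive mixture of powers, at every pair. A bridge has uniformly bounded $\alpha$th moments exactly when it is bounded by a multiple of $s_\alpha$. The case $\alpha=2$ contains both parts of Okada's theorem and raises the right side of \eqref{eq:okada} to the sharp value $(1-\rho^2)\rho^{-|4t-2|}$.

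\item \textbf{Ratio estimation and the cost of a fixed bridge (Section 4).}
When the ratio of normalizing constants is unknown, the geometric bridge is uniquely minimax for the usual asymptotic variance, at any single overlap and allocation. We also find the exact price of using one bridge for all pairs.
\end{enumerate}

The bridge identity and its variance formula, including the value $\rho^{-2}-1$ for the geometric bridge, are in \citet{MW}. For the total variance of bridge checks, the minimax value also follows from their optimal bridge and a two-point example. The additions in Section 2 are the exact bound for arbitrary checks and the description of the minimizers of the worst-side risk. Section 5 discusses the scope of the results.

\section{General Checks, Variance Structure, and Half-Order Optimality}

\subsection{Setup and basic properties}

Our statistics depend on the data only through $B$, so we identify each model with the law of $B$ under it. A \emph{pair} $P=(P_1,P_2)$ consists of a probability measure $P_2$ on $(0,\infty)$ with mean one, together with $P_1(db)=b\,P_2(db)$. Write $\E_j$ and $\Var_j$ for moments under $P_j$. The set $\Pac$ of pairs is convex, and the overlap $\rho(P)=\E_2\sqrt B$ is affine on it. The \emph{trivial} pair has $B\equiv1$. For $0<\rho<1$ put
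\[
\Prho:=\{P\in\Pac:\rho(P)=\rho\},\qquad v(\rho):=\rho^{-2}-1.
\]
The probability measure $Q(db):=\rho^{-1}\sqrt b\,P_2(db)$ satisfies $dP_1/dQ=\rho b^{1/2}$ and $dP_2/dQ=\rho b^{-1/2}$.

A \emph{bridge} is any Borel function $f:(0,\infty)\to\mathbb R$. If $f$ is $P_2$-integrable, set
\[
I(f):=\E_2f(B)=\E_1[f(B)/B],\quad R_1(f):=\Var_1(f(B)/B),\quad R_2(f):=\Var_2f(B).
\]
Okada's risk is $R(f):=\max_jR_j(f)$ for $f(b)=b^t$. Rescaling $f$ makes $R(f)$ arbitrarily small, so general bridges must be compared on a relative scale:
\[
V_j(f):=R_j(f)/I(f)^2,\qquad V(f):=\max_jV_j(f).
\]
These are $+\infty$ if $f$ is not integrable or $I(f)=0$. Writing $f(b)=\sqrt b\,h(b)$ gives
\begin{equation}\label{eq:h}
1+V_1(f)=\frac{\E_2h^2}{\rho^2(\E_Qh)^2},\qquad
1+V_2(f)=\frac{\E_1h^2}{\rho^2(\E_Qh)^2}.
\end{equation}
In particular $V_1=V_2=v(\rho)$ for the square root.

\begin{lemma}[Two-point pairs]\label{lem:two}
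Let $\rho,\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] The equation $\rho(\lambda b+1-\lambda)=\sqrt b$ has two solutions $b_-<1<b_+$. The unique pair $P^{\rho,\lambda}$ with these atoms lies in $\Prho$. Every pair with exactly two atoms has this form.
\item[(ii)] For fixed $\rho$, the supports of the pairs $P^{\rho,\lambda}$ partition $(0,\infty)\setminus[\rho^2,\rho^{-2}]$.
\item[(iii)] At $P^{\rho,\lambda}$ every bridge satisfies $(1-\lambda)V_1(f)+\lambda V_2(f)\ge v(\rho)$, with equality if and only if $h(b_-)=h(b_+)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex quadratic $\rho(\lambda x^2+1-\lambda)-x$ is positive at $0$ and negative at $1$, which gives the two solutions. There is one law of mean one on them, and integrating the equation against it gives $\E_2\sqrt B=\rho$. Conversely, the chord of $\sqrt b$ between any $b_-<1<b_+$ has positive slope, positive intercept, and value less than one at $b=1$. This proves (i).

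A given $b$ solves the equation for some $\lambda\in(0,1)$, necessarily unique, exactly when $\sqrt b/\rho$ lies strictly between $1$ and $b$. This proves (ii).

The equation also says that $Q=\lambda P_1+(1-\lambda)P_2$. By \eqref{eq:h}, the weighted sum in (iii) is $\rho^{-2}\E_Qh^2/(\E_Qh)^2-1$, and Jensen's inequality applies.
\end{proof}

\subsection{Variance bounds and a projection viewpoint}

Fix $n_1,n_2\ge1$ and let $N=n_1+n_2$. Let $\mathbf B_j=(B_{j1},\dots,B_{jn_j})$, $j=1,2$, be independent i.i.d.\ samples from $P_j$. A \emph{check} is a Borel function $T(\mathbf B_1,\mathbf B_2)$ with $\E_PT=0$ at every pair under which $T$ is integrable. Each bridge gives a check
\[
T_f:=\frac1{n_2}\sum_{i=1}^{n_2}f(B_{2i})-\frac1{n_1}\sum_{i=1}^{n_1}\frac{f(B_{1i})}{B_{1i}}.
\]
The half-order check $T_{1/2}$ corresponds to $f(b)=\sqrt b$.

The scale of a general check is set by its response to an error. For bounded Borel $g$ and small $|\epsilon|$, let $P_j^\epsilon$ be the probability measure proportional to $(1+\epsilon g)P_j$. Then
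\[
\frac{dP_1^\epsilon}{dP_2^\epsilon}(b)=e^{-\theta(\epsilon)}b,\qquad
\theta(\epsilon):=\log\frac{1+\epsilon\E_1g}{1+\epsilon\E_2g}.
\]
Under $P^\epsilon$ the values supplied to $T$ are therefore $e^{\theta}$ times the true Bayes factors. This is a perturbation of the base measure, as in \citet{Kong} and \citet[Theorem 14]{Mic}.

\begin{lemma}[Every check has a tangent bridge]\label{lem:tangent}
Let $T$ be a check that is integrable at a nontrivial pair $P$. There is a unique number $S=S_P(T)$, the \emph{sensitivity}, such that
\[
\frac{d}{d\epsilon}\E_{P^\epsilon}T\Big|_{\epsilon=0}=S\,\theta'(0)\qquad\text{for all bounded }g.
\]
Put $a_j(b):=\sum_i\E[T\mid B_{ji}=b]$ and $f_P:=a_2+S$. Then $I(f_P)=S$, and $a_1(b)=S-f_P(b)/b$ almost surely.
\end{lemma}

\begin{proof}
The mean $\E_{P^\epsilon}T$ is a ratio of polynomials in $\epsilon$. Since $\E_PT=0$, its derivative at zero is
\[
\E_1[a_1g]+\E_2[a_2g]=\E_2[(Ba_1+a_2)g].
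\]
Also $\theta'(0)=\E_2[(B-1)g]$, which is a nonzero linear functional of $g$. If $\theta'(0)=0$, then $\theta\equiv0$, so $P^\epsilon$ is a pair and $\E_{P^\epsilon}T=0$. The first functional thus vanishes on the kernel of the second, and equals a unique multiple $S$ of it. Hence $Ba_1+a_2=S(B-1)$ almost surely. Together with $\E_2a_2=0$, this gives the remaining claims.
\end{proof}

Following the usual standardization of estimating functions \citep{Godambe}, define
\[
V_j(T):=\frac{n_j\,\E\Var(T\mid\mathbf B_{3-j})}{S_P(T)^2},\qquad
V(T):=\max_jV_j(T),\qquad
V_{\mathrm{tot}}(T):=\frac{\Var T}{S_P(T)^2}.
\]
These are $+\infty$ if $T$ is not square integrable or $S_P(T)=0$. For a bridge check, $S_P(T_f)=I(f)$ and $V(T_f)=V(f)$, so the two definitions of $V$ agree.

\begin{lemma}[Projection bound]\label{lem:proj}
In the setting of Lemma~\ref{lem:tangent},
\[
V_j(T)\ge V_j(f_P),\qquad V_{\mathrm{tot}}(T)\ge V_1(f_P)/n_1+V_2(f_P)/n_2.
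\]
If $N=2$ and $V_j(T)=V_j(f_P)<\infty$ for some $j$, then $T=T_{f_P}$ almost surely.
\end{lemma}

\begin{proof}
We may assume that $T$ is square integrable and $S\ne0$. We use the projection of \citet{Hajek}. The variables $t_{ji}=\E[T\mid B_{ji}]$ are independent and centered, so $\Var T\ge\sum_{j,i}\E t_{ji}^2$. The variable $T-\E[T\mid\mathbf B_{3-j}]$ has the same projections $t_{ji}$ on sample $j$, so $\E\Var(T\mid\mathbf B_{3-j})\ge\sum_i\E t_{ji}^2$. By Cauchy--Schwarz,
\[
n_j\sum_i\E t_{ji}^2\ge\E_ja_j^2=R_j(f_P).
\]
Dividing by $S^2=I(f_P)^2$ proves both bounds. If $N=2$, then $t_{11}+t_{21}=T_{f_P}$ and $\E\Var(T\mid\mathbf B_{3-j})=R_j(f_P)+\E(T-T_{f_P})^2$.
\end{proof}

\subsection{A minimax principle for choosing the check}

Call a check or a bridge \emph{$\rho$-minimax} if $V\le v(\rho)$ throughout $\Prho$. Part (i) below justifies the name.

\begin{theorem}[Half order is minimax among all checks and unique among all bridges]\label{thm:main}
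Fix $n_1,n_2\ge1$.
\begin{enumerate}
\item[(i)] \textnormal{(Exact minimax risk.)} For every $\rho\in(0,1)$,
\[
\inf_T\sup_{P\in\Prho}V(T)=v(\rho),\qquad
\inf_T\sup_{P\in\Prho}V_{\mathrm{tot}}(T)=v(\rho)\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr).
\]
The infima are over all checks, and $T_{1/2}$ attains both.

\item[(ii)] \textnormal{(All minimax bridges.)} A bridge is $\rho$-minimax if and only if it is a nonzero multiple of a function $f$ with
\begin{equation}\label{eq:band}
\sqrt b\ \le\ f(b)\ \le\ \max\Bigl\{\sqrt b,\ \frac2\rho\min(1,b)-\sqrt b\Bigr\}\qquad\text{for all }b>0.
\end{equation}
In particular, the only bridges that are $\rho$-minimax for every $\rho$ are the nonzero multiples of $\sqrt b$.

\item[(iii)] \textnormal{(A threshold at three draws.)} If $N=2$, the only continuous checks that are $\rho$-minimax for every $\rho$ are the nonzero multiples of $T_{1/2}$. If $N\ge3$, there is a continuous check $T^*$ such that, at every nontrivial pair,
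\[
S_P(T^*)=S_P(T_{1/2}),\qquad V_j(T^*)\le V_j(T_{1/2})\quad(j=1,2).
\]
Both inequalities are strict unless $P$ is a two-point pair. At a two-point pair no check has smaller $V$ than $T_{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).}
The check $T_{1/2}$ has the stated risks throughout $\Prho$. For any check, Lemmas~\ref{lem:two} and \ref{lem:proj} give, at $P=P^{\rho,\lambda}$,
\begin{equation}\label{eq:chain}
V(T)\ge(1-\lambda)V_1(T)+\lambda V_2(T)\ge(1-\lambda)V_1(f_P)+\lambda V_2(f_P)\ge v(\rho).
\end{equation}
For $\lambda=n_1/N$ we have $V_1/n_1+V_2/n_2=(1/n_1+1/n_2)\{(1-\lambda)V_1+\lambda V_2\}$, which gives the bound on $V_{\mathrm{tot}}$. The last sentence of (iii) also follows from \eqref{eq:chain}.

\medskip\noindent\emph{Proof of (ii).}
By \eqref{eq:h}, the bridge $\sqrt b\,h(b)$ is $\rho$-minimax exactly when
\begin{equation}\label{eq:cond}
\max_j\E_jh^2\le(\E_Qh)^2\in(0,\infty)\qquad\text{for all }P\in\Prho.
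\end{equation}
Assume this. By Lemma~\ref{lem:two}(iii), $h$ has a single value $c_\lambda\ne0$ on the atoms of $P^{\rho,\lambda}$. For $\lambda\ne\lambda'$, the equal mixture of $P^{\rho,\lambda}$ and $P^{\rho,\lambda'}$ lies in $\Prho$, and each of $P_1,P_2,Q$ gives weight $\frac12$ to each component. There \eqref{eq:cond} reads
\[
(c_\lambda^2+c_{\lambda'}^2)/2\le\{(c_\lambda+c_{\lambda'})/2\}^2,
\]
so $c_\lambda=c_{\lambda'}$. By Lemma~\ref{lem:two}(ii), we may rescale so that $h=1$ outside $[\rho^2,\rho^{-2}]$.

Now fix $b\in[\rho^2,\rho^{-2}]$. The vectors $(1,\sqrt a,a)$, with $a$ ranging over the four atoms of the mixture, span $\mathbb R^3$. We can therefore put any sufficiently small mass at $b$ and adjust the four positive masses so as to preserve total mass, overlap and mean. With $q=Q(\{b\})$, condition \eqref{eq:cond} becomes
\[
1+q\rho b^{\pm1/2}\{h(b)^2-1\}\le[1+q\{h(b)-1\}]^2.
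\]
Subtract one, divide by $q$ and let $q\downarrow0$. For both signs we obtain
\begin{equation}\label{eq:point}
\rho b^{\pm1/2}\{h(b)^2-1\}\le2\{h(b)-1\}.
\end{equation}
Since $\rho b^{\pm1/2}\le1$, this is equivalent to $1\le h(b)\le2/(\rho b^{\pm1/2})-1$. This proves \eqref{eq:band}.

Conversely, \eqref{eq:band} makes $h$ bounded and at least one, and gives \eqref{eq:point} for all $b>0$. Integrating against $Q$ yields
\[
\E_jh^2-1\le2(\E_Qh-1)\le(\E_Qh)^2-1,
\]
which is \eqref{eq:cond}. Finally, the upper bound in \eqref{eq:band} tends to $\sqrt b$ as $\rho\uparrow1$.

\medskip\noindent\emph{Proof of (iii), case $N=2$.}
Let $T(B_{11},B_{21})$ be continuous and $\rho$-minimax for every $\rho$. At each two-point pair, \eqref{eq:chain} holds with equality. The equality cases of Lemmas~\ref{lem:two} and \ref{lem:proj} give $T=cT_{1/2}$ on $\{b_-,b_+\}^2$, with $c=c(b_-,b_+)\ne0$. Since $T_{1/2}(b,b)\ne0$ for $b\ne1$, evaluating at $(b_+,b_+)$ and $(b_-,b_-)$ shows that $c$ depends on neither atom. Normalize $c=1$ and put $D=T-T_{1/2}$.

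Take distinct $b=x^2$ and $b'=x'^2$ strictly on the same side of $1$, with $x,x'>0$. Choose a pair whose atoms are $b$, $b'$ and one point on the other side. On this support $D$ vanishes except possibly at $(b,b')$ and $(b',b)$. Since $\E D=0$, these two outcomes contribute opposite amounts $d$ and $-d$ to $\E D$. Passing to $P^\epsilon$ multiplies their probabilities by a common factor, so $S_P(T)=\rho$. Expanding the conditional variances and dropping the quadratic term in $D$ gives
\[
\rho^2V_2(T)\ge1-\rho^2+2d(x'-x),\qquad
\rho^2V_1(T)\ge1-\rho^2-\frac{2d(x'-x)}{xx'}.
\]
Minimaxity forces $d=0$. Thus $D$ vanishes whenever neither argument is $1$, and everywhere by continuity.

\medskip\noindent\emph{Proof of (iii), case $N\ge3$.}
Exchanging the model labels if necessary, assume $n_2\ge2$. For distinct $x_1,x_2,x_3>0$ put $\Pi_i=\prod_{l\ne i}(x_i-x_l)$ and
\[
\kappa_i=\frac{x_i+x_1x_2x_3}{\Pi_i},\qquad
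\ell_i=\frac{x_1x_2x_3}{x_i^2},\qquad
\omega=\Bigl(1+N\sum_{i=1}^3\kappa_i^2\ell_i\Bigr)^{-1}.
\]
The divided difference $\sum_ix_i^m/\Pi_i$ equals $(x_1x_2x_3)^{-1},0,0,1$ for $m=-1,0,1,2$, respectively. Hence
\begin{equation}\label{eq:kappa}
\sum_i\kappa_i=0,\qquad\sum_i\kappa_ix_i=\sum_i\kappa_i/x_i=1.
\end{equation}
Let $D=\omega\kappa_1\ell_1$. Where two coordinates coincide, set $\omega$, $D$ and all integrands below equal to zero. The function $D$ is continuous, because $D^2\le\omega\ell_1/N$ and $\omega\to0$ on approaching such a point. Define
\[
T^*:=T_{1/2}+D(x_1,x_2,x_3),\qquad(x_1,x_2,x_3)=(B_{11}^{1/2},B_{21}^{1/2},B_{22}^{1/2}).
\]

With $\nu=\rho Q$, the law of $(B_{11},B_{21},B_{22})$ is $\ell_1^{-1}\nu^{\otimes3}$. Put $\Omega=\int\omega\,d\nu^{\otimes3}\in[0,1]$. Both $\omega$ and $\nu^{\otimes3}$ are symmetric, so
\[
\E D^2=\frac13\int\omega^2\sum_i\kappa_i^2\ell_i\,d\nu^{\otimes3}\le\frac{\Omega}{3N}.
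\]
The variables $x_1^{-1},x_2,x_3$ are square integrable, so the following integrals converge absolutely. Symmetrizing them and using \eqref{eq:kappa} gives
\begin{align*}
\E D&=\int\omega\kappa_1\,d\nu^{\otimes3}=0,\\
\E[D/x_1]&=\int\omega\kappa_1x_1^{-1}\,d\nu^{\otimes3}=\Omega/3,\\
\E[D(x_2+x_3)]&=\int\omega\kappa_1(x_2+x_3)\,d\nu^{\otimes3}=-\Omega/3.
\end{align*}
Thus $T^*$ is a check. The first calculation also applies under $P^\epsilon$, with $\nu$ replaced by a multiple of $(1+\epsilon g)\nu$, so $S_P(T^*)=\rho$. Finally,
\begin{align*}
\rho^2V_1(T^*)&\le1-\rho^2-2\E[D/x_1]+n_1\E D^2\le1-\rho^2-\Omega/3,\\
\rho^2V_2(T^*)&\le1-\rho^2+2\E[D(x_2+x_3)]+n_2\E D^2\le1-\rho^2-\Omega/3.
\end{align*}
Since $\omega>0$ on distinct triples, $\Omega>0$ unless $P_2$ is carried by at most two points.
\end{proof}

\paragraph*{Remark (Adaptive allocation).}
For even $N$, the balanced half-order check has $V_{\mathrm{tot}}=4v(\rho)/N$. Choosing the model for each draw in the light of earlier draws cannot lower this worst-case value. At $P^{\rho,1/2}$ take $g=\mathbf 1_{\{b_+\}}$. Then $\Var_1g=\Var_2g=\rho^2/4$ and $\theta'(0)^2=1-\rho^2$. Under any adaptive design with $N$ draws, the score for $\epsilon$ is a sum of martingale differences with total variance $N\rho^2/4$. Its covariance with $T$ is $S\theta'(0)$, so Cauchy--Schwarz gives $\Var(T)/S^2\ge4v(\rho)/N$.

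\section{Good checks: pairwise comparisons and higher moments}

Inequality \eqref{eq:okada} holds at each individual pair. We now show that this stronger form of optimality comes from a shape condition, and that it has a counterpart at every moment order.

\subsection{A bridge that equalizes the two sides}

For $\alpha\ge2$ and a bridge $f\ge0$, put
\[
M_\alpha(f):=\max\{\E_1[(f(B)/B)^\alpha],\ \E_2[f(B)^\alpha]\},\qquad K_\alpha(f):=M_\alpha(f)/I(f)^\alpha,
\]
with $K_\alpha(f)=\infty$ unless $0<I(f)<\infty$. Thus $K_2=1+V$. Define
\[
s_\alpha(b):=\Bigl\{\frac{(\alpha-1)(b-1)}{1-b^{1-\alpha}}\Bigr\}^{1/\alpha},\qquad s_\alpha(1):=1.
\]
This is a mean of $1$ and $b$ in the family of \citet{Stol}. For example, $s_2(b)=\sqrt b$ and $s_3(b)=\{2b^2/(1+b)\}^{1/3}$.

\begin{lemma}[Equalization and convexity]\label{lem:s}
Write $s=s_\alpha$, $u_1(b)=(s(b)/b)^{\alpha-1}$ and $u_2(b)=s(b)^{\alpha-1}$.
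\begin{enumerate}
\item[(i)] We have $s(b)=b\,s(1/b)$, and $y\mapsto\log s(e^y)$ is concave with derivative in $[1/\alpha,1-1/\alpha]$.
\item[(ii)] At every pair, $\E_1[(s(B)/B)^\alpha]=\E_2[s(B)^\alpha]\le\alpha$.
\item[(iii)] The function $u_2$ is strictly increasing, and $u_1$ is a decreasing convex function of $u_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\alpha-1\ge1$. Then $s(e^y)^\alpha=e^{\alpha y/2}\,k\sinh(y/2)/\sinh(ky/2)$, which gives the symmetry. The derivative of $\log s(e^y)$ is $\frac12-d(y)/\alpha$, where
\[
d=A-C,\qquad A=\tfrac k2\coth\tfrac{ky}2,\qquad C=\tfrac12\coth\tfrac y2.
\]
The function $d$ extends smoothly through $0$, is odd, and tends to $(k-1)/2$ at $+\infty$. Since $\sinh(kz)\ge k\sinh z$ for $z\ge0$,
\[
d'=\frac1{4\sinh^2(y/2)}-\frac{k^2}{4\sinh^2(ky/2)}\ge0.
\]
This proves (i).

By definition, $s^\alpha-b(s/b)^\alpha=k(b-1)$. Part (i) gives $s\le1$ for $b\le1$ and $b(s/b)^\alpha\le1$ for $b\ge1$. Hence $s^\alpha\le1+kb$. Integrating this bound and the identity against $P_2$ proves (ii).

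Monotonicity in (iii) follows from (i), and
\[
\frac{du_1}{du_2}=-e^{-ky}\,\frac{\alpha/2+d}{\alpha/2-d}.
\]
This slope increases in $y$ provided $\alpha d'\le k(\alpha^2/4-d^2)$. Both sides are even, so take $y>0$. Then $0\le d\le A+C$, and
\[
d'=\frac{k^2-1}4-d\,(A+C)\le\frac{\alpha(k-1)}4-d^2.
\]
Multiplying by $\alpha$ gives the required inequality.
\end{proof}

\subsection{Pairwise minimaxity and worst-case stability}

A function $h$ on $(0,\infty)$ is \emph{quasi-convex} if every set $\{h<c\}$ is an interval. By Lemma~\ref{lem:s}(i), $f/s_\alpha$ is quasi-convex whenever $\log f(e^y)$ is convex in $y$. This covers every power and, by H\"older's inequality, every finite-valued positive mixture of powers.

\begin{theorem}[The optimal bridge of order $\alpha$]\label{thm:alpha}
Let $\alpha\ge2$ and let $f\ge0$ be a bridge.
\begin{enumerate}
\item[(i)] \textnormal{(Pairwise minimaxity.)} If $f/s_\alpha$ is quasi-convex, then $K_\alpha(f)\ge K_\alpha(s_\alpha)$ at every pair. Equality holds exactly when $f/s_\alpha$ is almost surely a positive constant.
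\item[(ii)] \textnormal{(Admissibility among nonnegative bridges.)} Unless $f$ is a positive multiple of $s_\alpha$, we have $K_\alpha(f)>K_\alpha(s_\alpha)$ at some pair with at most three atoms.
\item[(iii)] \textnormal{(All stable bridges.)} If $f\le Cs_\alpha$, then $M_\alpha(f)\le\alpha C^\alpha$ at every pair. If $f/s_\alpha$ is unbounded, some pair has $I(f)<\infty$ and $M_\alpha(f)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $s=s_\alpha$ and $h=f/s$.

\medskip\noindent\emph{Proof of (i).}
We use a sign-change argument in the manner of \citet{KN}. We may assume $K_\alpha(f)<\infty$. Let $Q_s=sP_2/I(s)$ and $c=\E_{Q_s}h=I(f)/I(s)>0$. By Lemma~\ref{lem:s}(ii), $u_1$ and $u_2$ have the same $Q_s$-mean $m$. Let $\widetilde\E_j$ denote expectation under the probability measure $u_jQ_s/m$. Then
\begin{equation}\label{eq:ratio}
K_\alpha(f)/K_\alpha(s)=c^{-\alpha}\max_j\widetilde\E_j[h^\alpha].
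\end{equation}

If $J=\{h<c\}$ is empty, then $h=c$ almost surely and the ratio is one. Otherwise $J$ is an interval other than $(0,\infty)$. There is then a function
\[
L=\lambda_1u_1+\lambda_2u_2-\lambda_0,\qquad\lambda_1,\lambda_2\ge0,\quad\lambda_1+\lambda_2>0,
\]
with $L\le0$ on $J$ and $L\ge0$ off $J$. If $\inf J=0$, take $u_2$ minus its value at $\sup J$. If $\sup J=\infty$, take $u_1$ minus its value at $\inf J$. In the remaining case, regard $u_1$ as a function of $u_2$ and subtract its chord through the endpoints of $J$, or its tangent if $J$ is a point. Lemma~\ref{lem:s}(iii) gives the required signs.

Since $(h-c)L\ge0$ everywhere,
\[
0\le\E_{Q_s}[(h-c)L]=m\sum_{j=1}^2\lambda_j(\widetilde\E_jh-c).
\]
So $\widetilde\E_jh\ge c$ for some $j$. By Jensen's inequality, \eqref{eq:ratio} is at least one, with equality only if $h$ is almost surely constant.

\medskip\noindent\emph{Proof of (ii).}
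Suppose $K_\alpha(f)\le K_\alpha(s)$ at all pairs with at most three atoms. On two atoms $h$ agrees with a nonnegative monotone function, so (i) gives $h(b_-)=h(b_+)>0$ whenever $b_-<1<b_+$. Thus $h$ equals a constant $c>0$ away from $1$. Mix the trivial pair equally with a two-point pair, and let both atoms of the latter tend to $1$. Then
\[
K_\alpha(s)\to1,\qquad K_\alpha(f)\to\frac{\{h(1)^\alpha+c^\alpha\}/2}{[\{h(1)+c\}/2]^\alpha}.
\]
The second limit exceeds one unless $h(1)=c$.

\medskip\noindent\emph{Proof of (iii).}
The first claim follows from Lemma~\ref{lem:s}(ii). Exchanging the model labels replaces $h(b)$ by $h(1/b)$, so for the second we may assume that $h$ is unbounded on $(1,\infty)$. There $s^\alpha\ge b$ by Lemma~\ref{lem:s}(i). Choose distinct $b_n>1$ with $f(b_n)^\alpha\ge2^{n\alpha}b_n$ for $n\ge1$, and put $\pi_n=f(b_n)^{-\alpha}$. Then $\sum\pi_n<\sum\pi_nb_n\le\frac13$. Let $P_2$ have mass $\pi_n$ at $b_n$ and its remaining mass at
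\[
b_0=\frac{1-\sum\pi_nb_n}{1-\sum\pi_n}\in(0,1).
\]
This law has mean one, $I(f)\le f(b_0)+\sum2^{-n}<\infty$, and $\E_2[f(B)^\alpha]=\infty$.
\end{proof}

Since $s_\alpha(b)$ has order $b^{1-1/\alpha}$ near zero and $b^{1/\alpha}$ near infinity, a power is uniformly stable only when $\alpha=2$ and $t=\frac12$. This contains the second part of Okada's theorem. The first part follows, for his unnormalized risk, in a sharper form.

\begin{corollary}[Sharp gap away from half order]\label{cor:gap}
Let $t\in\mathbb R$. Suppose $f(b)/\sqrt b$ is quasi-convex and $f(b)\ge b^t$ for all $b$. At every $P\in\Prho$ with $I(f)<\infty$,
\[
R(f)\ge(1-\rho^2)\,\rho^{-|4t-2|}.
\]
For $f(b)=b^t$, the right side is the infimum of $R(f)$ over these pairs.
\end{corollary}

\begin{proof}
By symmetry take $t\ge\frac12$. Theorem~\ref{thm:alpha}(i) gives $I(f)^2\le\rho^2M_2(f)$, so
\[
R(f)=M_2(f)-I(f)^2\ge(1-\rho^2)M_2(f).
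\]
By Jensen's inequality,
\[
M_2(f)\ge\E_2[B^{2t}]=\E_1\bigl[(B^{-1/2})^{-(4t-2)}\bigr]\ge\rho^{-(4t-2)}.
\]
Equality holds for $f(b)=\sqrt b$. For $f(b)=b^t$ with $t>\frac12$, let $\lambda\uparrow1$ in $P^{\rho,\lambda}$. Then $b_-\to0$, $b_+\to\rho^{-2}$ and $P_2(\{b_+\})\to\rho^2$, so $\E_2[B^a]\to\rho^{2-2a}$ for every $a>0$. Hence $R_2(f)\to(1-\rho^2)\rho^{2-4t}$ and $R_1(f)\to0$.
\end{proof}

\section{Broader implications for the choice of a bridge}

\subsection{Normalizing-constant ratios: uniqueness of the geometric bridge}

Suppose that only $w=rB$ can be evaluated, where $r>0$ is an unknown ratio of normalizing constants. A bridge fixed in advance gives the estimator
\[
\widehat r_f=\frac{n_2^{-1}\sum_if(w_{2i})}{n_1^{-1}\sum_if(w_{1i})/w_{1i}}.
\]
Put $f_r(b)=f(rb)$ and $\lambda=n_1/N$. The delta-method variance of $\widehat r_f/r$ is $(1/n_1+1/n_2)A_\lambda(f_r)$, where $A_\lambda:=(1-\lambda)V_1+\lambda V_2$ \citep{MW}. The optimal bridge depends on $r$ and is computed by iteration. Among fixed bridges, a single overlap level already singles out the square root.

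\begin{theorem}[Unique minimax fixed bridge]\label{thm:ratio}
Fix $\rho,\lambda\in(0,1)$. Every bridge satisfies
\[
\sup_{r>0}\ \sup_{P\in\Prho}A_\lambda(f_r)\ge v(\rho),
\]
with equality if and only if $f$ is a nonzero multiple of $\sqrt b$.
\end{theorem}

\begin{proof}
The bound is Lemma~\ref{lem:two}(iii), and the square root attains it. Suppose $f(b)=\sqrt b\,h(b)$ attains it. At $P^{\rho,\lambda}$, the same lemma gives $h(rb_-)=h(rb_+)\ne0$ for all $r$. Thus $h$ never vanishes, and $h(\Lambda z)=h(z)$ for all $z>0$, where $\Lambda=b_+/b_->1$.

Take any $r,r'>0$, labeled so that $c=h(r)$ and $c'=h(r')$ satisfy $c'^2\ge c^2$. A pair with atoms $a_-<1<a_+$ has overlap at most $a_-^{1/2}+a_+^{-1/2}$. So there is a two-point pair with atoms in $(r'/r)\Lambda^{\mathbb Z}$ and overlap $\rho'<\rho$. Mix it, with weight $\epsilon=(1-\rho)/(1-\rho')$, with the trivial pair. The mixture lies in $\Prho$.

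The variable $h(rB)$ equals $c$ on the trivial component and $c'$ on the other. The latter has weight $\epsilon$ under both $P_j$, and weight $\epsilon\rho'/\rho\in(0,\epsilon)$ under $Q$. If $c\ne c'$, then
\[
\E_j[h(rB)^2]\ge\E_Q[h(rB)^2]>\{\E_Qh(rB)\}^2\qquad(j=1,2).
\]
By \eqref{eq:h} this gives $A_\lambda(f_r)>v(\rho)$, a contradiction. Hence $h$ is constant.
\end{proof}

\subsection{Comparison with the best bridge for each pair}

Let $V^*(P):=\inf_fV(f)$. By Lemma~\ref{lem:proj}, this is also the smallest worst-side risk of any check at $P$. The next result shows that no bridge attains it at every pair, and determines how close one can come.

\begin{theorem}[Exact minimax risk ratio]\label{thm:regret}
With the supremum taken over nontrivial pairs,
\[
\inf_f\sup_P\frac{V(f)}{V^*(P)}=\frac{3+2\sqrt2}4\approx1.457.
\]
The harmonic bridge $f_H(b)=2b/(1+b)$ attains the infimum.
\end{theorem}

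\begin{proof}
Put $\gamma=1+\sqrt2$, so that the constant is $(\gamma/2)^2$.

\medskip\noindent\emph{Upper bound.}
Let $u=(B-1)/(B+1)$, $\sigma_j^2=\Var_ju>0$ and $H=I(f_H)$. Since $f_H(B)=1+u$ and $f_H(B)/B=1-u$,
\[
\E_1u=-\E_2u=1-H,\qquad V(f_H)=\max_j\sigma_j^2/H^2.
\]
Also $\E_1u^2+\E_2u^2=\E_2[(B-1)u]=2(1-H)$, so $\sigma_1^2+\sigma_2^2=2H(1-H)$. For any bridge with $I(f)=1$ and $V(f)<\infty$, Cauchy--Schwarz gives
\[
2(1-H)=\Cov_2(f(B),u)-\Cov_1(f(B)/B,u)\le(\sigma_1+\sigma_2)\sqrt{V(f)}.
\]
Therefore
\[
\sqrt{\frac{V(f_H)}{V(f)}}\le\frac{(\sigma_1+\sigma_2)\max_j\sigma_j}{\sigma_1^2+\sigma_2^2}\le\max_{0\le z\le1}\frac{1+z}{1+z^2}=\frac\gamma2.
\]

\medskip\noindent\emph{Lower bound.}
Suppose $V(f)\le c^2V^*(P)$ at all nontrivial pairs, with $1\le c<\gamma/2$. We first show that $F(b):=|f(b)|/\min(1,b)$ is unbounded.

Take a two-point pair with $b_-b_+=\gamma^2$. On its atoms, $f(b)/I(f)=\tau b+1-\tau$ for some real $\tau$. With $\chi=(b_+-1)(1-b_-)$,
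\[
V_2(f)=\tau^2\chi,\qquad V_1(f)=(1-\tau)^2\chi/\gamma^2.
\]
Minimizing the larger of these over $\tau$ gives $V^*(P)=\chi/(1+\gamma)^2$. Our assumption thus gives $\tau\le c/(1+\gamma)<1$ and
\[
1-\tau\le\beta:=\frac{c\gamma}{1+\gamma}<\frac{\gamma^2}{1+\gamma^2},
\]
where we used $1+\gamma^2=2(1+\gamma)$. Consequently $F(b_-)>0$ and
\[
\frac{F(b_+)}{F(b_-)}=\frac{b_-(\tau b_++1-\tau)}{\tau b_-+1-\tau}\ge\frac{\gamma^2(1-\beta)}{b_-+\beta}.
\]
Since $\gamma^2(1-\beta)>\beta$, there is $\zeta>1$ with $F(\gamma^2z)\ge\zeta F(1/z)>0$ for all large $z$. Exchanging the model labels gives $F(1/(\gamma^2z))\ge\zeta F(z)$. Thus $G(z):=\max\{F(z),F(1/z)\}$ satisfies $G(\gamma^2z)\ge\zeta G(z)>0$ for large $z$, and is unbounded.

Now let $P_2$ put masses $(z,8,1)/(z+9)$ on $(1/z,1,z)$, with $z>1$. The bridge $\mathbf 1_{\{1\}}$ shows that $1+V^*(P)\le(z+9)/8$. For $f$, the larger of the two second moments is at least $G(z)^2/(z+9)$, while $|I(f)|\le\{2G(z)+8|f(1)|\}/(z+9)$. Hence
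\[
c^2\ge\frac{1+V(f)}{1+V^*(P)}\ge\frac{8G(z)^2}{\{2G(z)+8|f(1)|\}^2}.
\]
Letting $G(z)\to\infty$ gives $c^2\ge2$, a contradiction.
\end{proof}

\section{Discussion}

The optimality of the half order does not depend on restricting attention to powers. Given only the Hellinger overlap, no unbiased check has a better worst-case variance guarantee at any sample size. Up to scale, no other bridge has the same worst-side guarantee at every overlap.

\paragraph*{Implications for Good checks.}
The appropriate bridge depends on the guarantee that is wanted. The square root gives the best guarantee in terms of $\rho$, and it is the only fixed bridge that keeps this guarantee when the normalization is unknown. If moments beyond the second must be controlled, no power suffices, and $s_\alpha$ is the largest stable bridge up to a constant factor. If the aim is to be close to optimal at the pair in hand, the harmonic bridge achieves the best possible factor.

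\paragraph*{Limitations and directions for future work.}
We assume independent draws and mutual absolute continuity. Sensitivity is measured locally, against an error by a constant factor, and other errors may favor other checks. The uniqueness in Theorem~\ref{thm:main} concerns the worst-side risk: for $V_{\mathrm{tot}}$, the optimal bridge of \citet{MW} is minimax as well. The check $T^*$ establishes inadmissibility, but its gain is small and we have not tried to maximize it. It also couples the two samples. We do not know whether the half-order check can be dominated by a check of the form $U_2(\mathbf B_2)-U_1(\mathbf B_1)$ with nonlinear $U_1$ and $U_2$.

\end{document}
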